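# Successive approximations for the discounted Markov game with few or no simultaneous moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Wal showed that successive approximations yield bounds on the value of a finite discounted Markov game, together with ε-optimal stationary strategies. We obtain the same guarantees by a randomized algorithm in which, up to logarithmic factors, the work that depends on ε involves only the states where both players have a choice. For games with perfect information we reach ε = 0. If such a game has N states, a bounded number of actions per state and a fixed discount factor, it is solved exactly in an expected $\tilde O(N^\omega)$ operations, where ω is an exponent of matrix multiplication. The best earlier bound known to us is $\tilde O(N^{\omega+1})$, even for Markov decision processes. We count exact real operations at unit cost; the $\tilde O(N^\omega)$ algorithm also uses square roots and normal random numbers.

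## 1. Introduction and notations

Two players $P_1$ and $P_2$ control a system with states $S=\{1,\dots,N\}$. In state $x$ they choose $k$ and $\ell$ from finite nonempty sets $K_x$ and $L_x$. We call the triple $a=(x,k,\ell)$ a *row* of $x$, and write $A$ for the total number of rows. Row $a$ determines a payment $r_a\in[-1,1]$ from $P_2$ to $P_1$ and the distribution $p_a$ of the next state. Payments are discounted by a factor $0\le\beta<1$, and $H:=(1-\beta)^{-1}$.

Let $X$ be the set of states in which both players have at least two actions. Put $M:=|X|$ and $Y:=S\setminus X$. The game has *perfect information* if $M=0$. Markov decision processes are a special case.

The vector of expected discounted payments under strategies $\pi,\rho$ is $V(\pi,\rho)$, and $f^{(\infty)}$ is the stationary strategy with policy $f$. We write $e$ for the vector of ones, $e_x$ for a unit vector, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the Euclidean norm. By Shapley [14], the value $v_\beta$ is the fixed point of the β-contraction
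$$(Uv)(x):=\operatorname{val}\,[\,r_a+\beta p_av\,],$$
where val is the value of the matrix game whose entries are indexed by the rows of $x$. For $x\in Y$ this is a maximum or a minimum.

Van der Wal [17, theorem 4] derived bounds and nearly optimal stationary strategies from the successive approximations generated by any nonzero transition memoryless stopping time τ. For $\tau\equiv1$ his estimates are as follows. Let λ and μ be the least and the greatest component of $Uv-v$, and let $f,g$ be optimal in the matrix games defining $Uv$. Then for all $\pi,\rho$
$$V(f^{(\infty)},\rho)\ge Uv+\beta H\lambda e,\qquad V(\pi,g^{(\infty)})\le Uv+\beta H\mu e, \tag{1}$$
and $v_\beta$ lies between the two right-hand sides. This holds for every $v$. Indeed, the operator $L$ of $P_2$'s decision process against $f$ satisfies $Lv=Uv$ and $L^{n+1}v\ge L^nv+\beta^n\lambda e$, and the argument for $g$ is symmetric.

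We call $(v,f,g)$ an *ε-solution* if $\beta H(\mu-\lambda)\le\varepsilon$. Both strategies are then ε-optimal.

Let $W$ be $M$ times the number of rows of states in $X$, plus a bound on the work of solving one matrix game for each state in $X$. So $W$ is the cost of one step in a game with state space $X$. For action sets of bounded size, $W=O(M^2)$.

The standard algorithm of [17] finds an ε-solution in $O(H(AN+W)\log(2H/\varepsilon))$ operations. Sampling methods, developed for decision processes [15], [9] and for perfect information [1], save passes over the $AN$ transition probabilities. They still make one pass for each halving of the error. Nor can one simply iterate until the policies are optimal: Feinberg and Huang [5] showed that the number of steps has no strongly polynomial bound. The recent polynomial algorithm for contractions, due to OpenAI and described by Fearnley [4], removes the polynomial dependence on $H$, but its bound also depends on the required accuracy.

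Bounds free of ε were obtained by Ye [18] for decision processes and by Hansen, Miltersen and Zwick [7] for perfect information. The latter solve $O(AH\log(NH))$ decision processes. Graur, Sidford and Tu [6] solve one decision process in an expected $\tilde O(N^{\omega+1}+AN^2)$ operations when β is fixed. We know of no smaller bound for fixed β.

Here and below $\omega\in(2,5/2]$ is any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, and $\alpha:=1/(4-\omega)$. By [2] one may take $\omega=2.372$, and then $\alpha<0.62$. The symbol $\tilde O$ hides powers of $\log(2AH)$, and nothing that depends on ε. An operation is an exact arithmetic operation, a comparison or a uniform random draw. In section 4 we also allow square roots and standard normal draws.

**Theorem 1.** There are randomized algorithms, whose output is always correct, with the following properties.

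i) For every Markov game and $0<\varepsilon\le1$, an ε-solution is found in an expected number of operations
$$\tilde O\big(AN(N^\alpha+M+H^7)+NHW+HW\log(1/\varepsilon)\big).$$

ii) If $M=0$, the exact value and optimal pure stationary strategies are found in an expected $\tilde O(AN(N^\alpha+H^7))$ operations.

iii) If $M=0$, they are also found in an expected $\tilde O(H^5A^\omega)$ operations.

Let β be fixed. Then ii) improves the bound of [6] by a power of $N$ for every $A$, and it covers two players. Suppose also that the action sets have bounded size. Then i) lowers the coefficient of $\log(1/\varepsilon)$ from $N^2$ to $\tilde O(M^2)$. Part iii) gives $\tilde O(N^\omega)$, which up to logarithms is the best known cost of computing $V(f^{(\infty)},g^{(\infty)})$ exactly for one given pair of policies.

Section 2 contains a test for suboptimal actions. Parts i) and ii) are proved in section 3, and part iii) in section 4.

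## 2. Gaps and residuals

We shall discard actions, as MacQueen [11] did. As in [6], the test is applied to an approximate solution of a problem with shifted rewards. That solution is computed by the sampled successive approximations of Kearns and Singh [10].

**Definition 1.** Let $B$ be the $A\times N$ matrix with $B_a=e_x^T-\beta p_a$ for each row $a$ of $x$. The *residual* of $v$ is $d(v):=Bv-r$. The components of $s:=d(v_\beta)$ are the *gaps*. A set $C$ of rows is *valid* if it contains all rows of states in $X$ and all rows with gap zero.

For valid $C$, let $U_C$ be the operator $U$ with the rows outside $C$ omitted. Every state in $Y$ has a row with gap zero, so $U_C$ is a β-contraction with fixed point $v_\beta$. Moreover,
$$U_C(v+w)(x)-v(x)=\operatorname{val}\,[\,-d_a(v)+\beta p_aw\,], \tag{2}$$
where $a$ runs through the rows of $x$ in $C$. Hence $b:=\|U_Cv-v\|$ can be computed from $d(v)$, and
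$$b/2\le\|v-v_\beta\|\le Hb,\qquad b\le\max_{a\in C}|d_a(v)|. \tag{3}$$

We compute the partial sums of all $p_a$ once, in $O(AN)$ operations. After that, a draw from $p_a$ costs $O(\log 2N)$.

**Theorem 2.** Let $C$ be valid, $R\ge\eta>0$ and $0<\zeta<1$. Suppose a vector $\hat d$ is given such that some $v$, which need not be known, satisfies
$$\|v-v_\beta\|\le R,\qquad |\hat d_a-d_a(v)|\le\eta/(10H)\quad(a\in C).$$
Then one can compute $\hat s$ such that, with probability at least $1-\zeta$, we have $|\hat s_a-s_a|\le\eta$ for all $a\in C$. This takes $\tilde O(AH^3(R/\eta)^2+HW)$ operations, provided $R/\eta$ and $1/\zeta$ are bounded by polynomials in $A$ and $H$.

*Proof.* Put
$$\xi:=\frac{\eta}{10H},\qquad I:=\Big\lceil H\ln\frac{10R}{\eta}\Big\rceil,\qquad \nu:=\Big\lceil \frac{2R^2}{\xi^2}\ln\frac{2A(I+1)}{\zeta}\Big\rceil .$$
Start with $w_0=0$. For $i=0,\dots,I$ and $a\in C$, let $y_{i,a}$ be the mean of $w_i$ over ν fresh draws from $p_a$. For $i<I$, let $w_{i+1}(x)$ be the point of $[-R,R]$ nearest to $\operatorname{val}[-\hat d_a+\beta y_{i,a}]$. Finally put
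$$\hat s_a:=\hat d_a+w_I(x)-\beta y_{I,a}\qquad(a\text{ a row of }x).$$
The work is as stated.

By Hoeffding's inequality, each event $|y_{i,a}-p_aw_i|>\xi$ has probability at most $2\exp(-\nu\xi^2/2R^2)$. So with probability at least $1-\zeta$ none of them occurs. Assume this.

The vector $w^*:=v_\beta-v$ is the fixed point of the right-hand side of (2), and $\|w^*\|\le R$. Therefore
$$\|w_{i+1}-w^*\|\le\beta\|w_i-w^*\|+2\xi ,$$
and $\|w_I-w^*\|\le\beta^IR+2\xi H\le3\eta/10$. Since $s=d(v)+Bw^*$, we obtain $|\hat s_a-s_a|\le2\xi+6\eta/10\le\eta$. □

A row $a\in C$ of a state in $Y$ is called *flagged* if $|\hat s_a|>2\eta$. When the estimate of theorem 2 holds, such rows satisfy
$$a\text{ flagged}\ \Rightarrow\ |s_a|>\eta,\qquad\quad |s_a|>3\eta\ \Rightarrow\ a\text{ flagged}. \tag{4}$$
In particular, $C$ remains valid if flagged rows are removed.

The test makes no pass over the transition probabilities. The remaining problem is to supply it cheaply with residuals, although the nonzero gaps may differ by arbitrarily large factors.

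## 3. Successive approximation

In this section we fix one row in each state of $Y$ and iterate only on $X$.

**Definition 2.** A *selection* σ assigns to each $x\in Y$ a row $\sigma(x)$ of $x$. A vector $v$ is *adapted* to σ if $d_{\sigma(x)}(v)=0$ for all $x\in Y$. The $N\times N$ matrix $B_\sigma$ has $B_{\sigma(x)}$ in position $x\in Y$ and $e_x^T$ in position $x\in X$. The *tableau* is $T:=BB_\sigma^{-1}$.

The matrix $B_\sigma$ is strictly diagonally dominant. So it is invertible, and every vector on $X$ has exactly one adapted extension. The difference $w$ of two adapted vectors satisfies $w(x)=\beta p_{\sigma(x)}w$ on $Y$. Hence $\|w\|$ is attained on $X$, unless $w=0$.

Let $v^\sigma$ be the value of the game in which σ is imposed; it is adapted to σ. Put $\gamma(\sigma):=\max_{x\in Y}|s_{\sigma(x)}|$, or 0 if $Y$ is empty. The operator of this game moves $v_\beta$ by $\gamma(\sigma)$, so
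$$\|v^\sigma-v_\beta\|\le H\gamma(\sigma). \tag{5}$$

We represent an adapted vector $v$ by $d=d(v)$, and change it in two ways.

A *short step* replaces $v$ by the adapted vector that agrees with $Uv$ on $X$. This multiplies $\|v-v^\sigma\|$ by at most β. On $X$ it is a step of the algorithm of [17] for the game with σ imposed, with τ the first positive time at which the system is in $X$.

An *exchange* replaces $\sigma(x)$ by another row $a$ of $x$, and adapts $v$ to the new selection without changing it on $X$.

**Theorem 3.** After $O(AN^{1+\alpha})$ initial operations,

i) an exchange costs $O(A(N^\alpha+M))$ operations, averaged over the sequence of exchanges;

ii) $n$ consecutive short steps cost $O(nW+AM)$ operations.

*Proof.* The first $T$ and $d$ are computed in $O(AN^{\omega-1})$ operations, and $\omega-2\le\alpha$.

i) An exchange multiplies $B_\sigma$ on the left by the identity matrix with its $x$-th line replaced by $T_{a\cdot}$. The determinant $T_{ax}$ of this factor is nonzero, because $B_\sigma$ is invertible before and after. The new tableau and residual are
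$$T-\frac{T_{\cdot x}(T_{a\cdot}-e_x^T)}{T_{ax}},\qquad d-\frac{d_a}{T_{ax}}\,T_{\cdot x}.$$
We postpone these rank one corrections, as in dynamic matrix inversion (Sankowski [12]). Put $h:=\lceil N^\alpha\rceil$. With at most $h$ corrections pending, $T_{\cdot x}$ and $T_{a\cdot}$ are found in $O(Ah)$ operations. After $h$ exchanges we carry out the corrections by multiplying an $A\times h$ by an $h\times N$ matrix. This costs $O(ANh^{\omega-2})$, which is $O(AN^\alpha)$ per exchange. A separate copy of the $M$ columns indexed by $X$ is corrected at every exchange, at cost $O(AM)$.

ii) A short step adds $T\delta$ to $d$, where δ equals $Uv-v$ on $X$ and 0 on $Y$. By (2), δ depends only on the residuals of the rows of states in $X$. Computing δ and updating those residuals costs $O(W)$. The other residuals are updated once, using the sum of the $n$ vectors δ. □

The selections will be drawn at random, an idea taken from [6]. Put
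$$J:=\lfloor\log_2A\rfloor+1,\qquad Q:=8N(J+2),\qquad \zeta:=\frac1{4(Q+N+2)} .$$
If $M>0$, put $\Lambda:=\ln(24H^3/\varepsilon)$ and $n:=\lceil H(\ln(24H)+\Lambda/N)\rceil$. If $M=0$, put $\varepsilon:=0$ and $n:=0$.

**Algorithm I.**

STEP 0: Let $C$ consist of all rows. For each $x\in Y$ draw $\sigma(x)$ uniformly from the rows of $x$. Let $v$ be adapted to σ and zero on $X$.

STEP 1: Make $n$ short steps and compute $b:=\|U_Cv-v\|$. If $b\le\varepsilon/(4H^2)$, go to STEP 3.

STEP 2: Apply theorem 2 with $\hat d=d$, $R=Hb$ and $\eta=b/(36H)$. Remove all flagged rows from $C$. Exchange each removed $\sigma(x)$ for a row drawn uniformly from the remaining rows of $x$. Return to STEP 1.

STEP 3: Recover $v$ from $Bv=r+d$, using one row of each state. Compute $Uv$ and the policies $f,g$ of (1). Output $(v,f,g)$ if $\|Uv-v\|\le\varepsilon/(2H)$; otherwise start again.

One execution of STEP 1, with the STEP 2 that may follow it, is a *stage*. We also start again if a state loses all its rows, if more than $Q$ rows have been drawn, or if more than $Q+N+2$ stages are needed.

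*Proof of theorem 1 i) and ii).* The test in STEP 3 guarantees an ε-solution, and it guarantees $v=v_\beta$ if $\varepsilon=0$. If $M=0$ the policies can be chosen pure.

A run has $O(NJ)$ stages and exchanges, and $R/\eta=36H^2$. By theorems 2 and 3 it costs
$$\tilde O\big(AN(N^\alpha+M)+N(nW+AH^7+HW)\big).$$
Since $Nn=\tilde O(H(N+\log(1/\varepsilon)))$ for $M>0$, and $W=0$ for $M=0$, this is within the stated bounds. It remains to show that a run produces output with probability at least 1/2.

With probability at least 3/4, no application of theorem 2 fails. We follow the run up to the first failure, if there is one. During that time $C$ is valid. Let $b_j$, $\eta_j$, $\gamma_j$ be the values of $b$, η, $\gamma(\sigma)$ in stage $j$, before its exchanges.

*The decrease of $b_j$.* By (4),
$$\gamma_{j+1}\le3\eta_j=b_j/(12H).$$
Let $M>0$. Exchanges do not change $v$ on $X$. So by (3) and (5), stage $j+1$ starts with
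$$\|v-v^\sigma\|\le Hb_j+H\gamma_{j+1}\le2Hb_j .$$
After the short steps, (3) and (5) give
$$b_{j+1}\le2H\gamma_{j+1}+4H\beta^nb_j\le2H\gamma_{j+1}+\tfrac16\exp(-\Lambda/N)\,b_j. \tag{6}$$
If $M=0$, then $v=v^\sigma$ throughout, and (6) holds without its last term. In both cases $b_{j+1}\le b_j/3$, and so $\eta_{j+1}\le\eta_j/3$.

*The number of draws.* Fix $x\in Y$. Let $c_i$ be the number of rows from which the $i$-th draw at $x$ is made, with $c_i=0$ if there is no such draw before the first failure.

Suppose this draw gives $a$, and $a$ is removed in stage $j$. Then $|s_a|>\eta_j\ge3\eta_{j+1}$. Draw $i+2$ can only be made after the removals of stage $j+1$. By then, by (4), all rows $a'$ of $x$ with $|s_{a'}|\ge|s_a|$ have gone. Since $a$ was uniform, $Ec_{i+2}\le\frac12Ec_i$.

The expected number of draws at $x$ is therefore at most
$$2\sum_{i\ge0}\min(1,A2^{-i})\le2(J+2).$$
By Markov's inequality, the total over all states exceeds $Q$ with probability at most 1/4.

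*The number of stages.* Suppose stage $j+1$ executes STEP 2 without an exchange. Then $\gamma_{j+1}\le3\eta_{j+1}=b_{j+1}/(12H)$. For $M=0$, (6) now gives $b_{j+1}=0$, which is impossible. For $M>0$ it gives $b_{j+1}\le\exp(-\Lambda/N)\,b_j$. In that case $\|v-v^\sigma\|\le H$ during stage 1, so $b_1\le6H$. Since $6H\exp(-\Lambda)=\varepsilon/(4H^2)$, there are fewer than $N$ such stages.

Thus with probability at least 1/2 there is no failure, at most $Q$ rows are drawn, and STEP 3 is reached within $Q+N+2$ stages. There (3) gives
$$\|Uv-v\|\le2\|v-v_\beta\|\le2Hb\le\varepsilon/(2H).\qquad\square$$

## 4. The perfect information case

In this section $M=0$, and we dispense with the tableau. Theorem 2 needs only an approximate residual of some unknown vector. We take the residual of the least squares solution of the equations $B_av=r_a$, $a\in C$. Its Euclidean norm is at most that of the remaining gaps, so it can be estimated from few random measurements, in the manner of the sketches of [3]. The main point is that these measurements can be prepared before we know which rows will be removed.

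**Definition 3.** Let $Z_C$ be the space of vectors $\varphi\in\mathbb R^A$ that vanish outside $C$ and satisfy $\varphi^TB=0$. Let $\Pi_C$ be the orthogonal projection onto $Z_C$. A *probe* for $C$ is a normal random vector with mean 0 and covariance $\Pi_C$.

**Theorem 4.** Let $D\subset C$ be fixed sets, with $|D|=j<m$. From $m$ independent probes for $C$ one can compute $m-j$ independent probes for $C':=C\setminus D$ in $O(m^\omega+Am^{\omega-1})$ operations.

*Proof.* Let the probes be the columns of Φ, and let $\Phi_D$ be the submatrix indexed by $D$. From $\Phi_D$ alone compute an $m\times(m-j)$ matrix Ψ with orthonormal columns and $\Phi_D\Psi=0$. A basis of a kernel can be found, and then orthonormalized, in $O(m^\omega)$ operations (see [8] and [13]). We return $\Phi\Psi$. The work is as stated.

The space $Z_{C'}$ consists of the vectors of $Z_C$ that vanish on $D$. Write $\Phi=\Phi'+\Phi''$ with
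$$\Phi':=\Pi_{C'}\Phi,\qquad \Phi'':=(\Pi_C-\Pi_{C'})\Phi .$$
These two normal matrices are independent. Since $\Phi_D=\Phi''_D$, the matrix Ψ is a function of $\Phi''$.

The columns of $\Phi''\Psi$ lie in $Z_C$ and vanish on $D$, so they lie in $Z_{C'}$. They are also orthogonal to $Z_{C'}$, so they are zero. Hence $\Phi\Psi=\Phi'\Psi$.

Given $\Phi''$, the columns of $\Phi'$ are independent probes for $C'$, and Ψ is a fixed matrix with orthonormal columns. The columns of $\Phi'\Psi$ are then jointly normal and uncorrelated, each with covariance $\Pi_{C'}$. This distribution does not depend on $\Phi''$. □

**Definition 4.** Put $\|s\|_C:=(\sum_{a\in C}s_a^2)^{1/2}$. A number $q\in\{1,2,4,\dots\}$ is *good* for $C$ if $\|s\|_C>0$ and at least $q$ rows of $C$ satisfy $|s_a|\ge\|s\|_C/\sqrt{qJ}$.

Order the numbers $|s_a|$, $a\in C$, as $s_{(1)}\ge s_{(2)}\ge\cdots$, and continue the sequence with zeros. Then
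$$\|s\|_C^2\le\sum_{i=0}^{J-1}2^is_{(2^i)}^2 .$$
Consequently,
$$\text{if }\|s\|_C>0,\text{ then some }q<2^J\text{ is good for }C. \tag{7}$$

From now on $\zeta:=1/(8A)$ and $t:=\lceil39200\,H^2J\ln(12A/\zeta)\rceil$.

**Theorem 5.** Let $C$ be valid and let $q\le2^J$ be a power of two. From $tq$ independent probes for $C$ one can flag rows of $C$, in $\tilde O(AH^5q)$ operations, so that with probability at least $1-\zeta$:

i) every flagged row has a nonzero gap;

ii) if $q$ is good for $C$, at least $q$ rows are flagged.

*Proof.* Put $m:=tq$ and let $\varphi_1,\dots,\varphi_m$ be the probes. Compute
$$\hat d:=-\frac1m\sum_i(\varphi_i^Tr)\,\varphi_i,\qquad \theta:=\Big(\frac2m\sum_i(\varphi_i^Tr)^2\Big)^{1/2}.$$
If $\theta=0$, flag nothing. Otherwise apply theorem 2 with $R=H\theta$, $\eta=\theta/(7\sqrt{qJ})$ and failure probability $\zeta/2$, and flag as in section 2. As $(R/\eta)^2=49H^2qJ$, the work is as stated.

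Put $d:=-\Pi_Cr$. The vector $r+d$ is orthogonal to $Z_C$, so on $C$ it agrees with $Bv$ for some $v$. Thus $d$ agrees with $d(v)$ on $C$. Also $d=\Pi_Cs$, because $\Pi_CB=0$. Together with (3) this gives
$$\|v-v_\beta\|\le H\|d\|_2,\qquad \|d\|_2\le\|s\|_C. \tag{8}$$
If $d=0$, then $\theta=0$, $v=v_\beta$ and $\|s\|_C=0$, so i) and ii) hold.

Let $d\ne0$ and put $\kappa:=1/(70H\sqrt{qJ})$. We use the standard tail bound
$$P(|\chi^2_m/m-1|>\kappa)\le2\exp(-m\kappa^2/8)\le\zeta/(6A).$$
The variables $G_i:=-\varphi_i^Tr/\|d\|_2$ are independent and standard normal. For $a\in C$, let $F_i$ be component $a$ of $\varphi_i$. Its variance is at most 1, and $E(F_iG_i)=d_a/\|d\|_2$. We have
$$4F_iG_i=(F_i+G_i)^2-(F_i-G_i)^2,$$
and the variances of $F_i+G_i$ and $F_i-G_i$ add up to at most 4.

Apply the tail bound to the sequence $G_i$ and, for each $a$, to the two sequences $F_i\pm G_i$. These are at most $3A$ sequences. So with probability at least $1-\zeta/2$,
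$$\|d\|_2\le\theta\le2\|d\|_2,\qquad |\hat d_a-d_a|\le\kappa\|d\|_2\le\eta/(10H)\quad(a\in C).$$
By (8), the assumptions of theorem 2 are then satisfied. Hence, with total probability at least $1-\zeta$, (4) holds as well. This gives i). It also gives ii), since
$$\|s\|_C/\sqrt{qJ}\ \ge\ \theta/(2\sqrt{qJ})\ >\ 3\eta.\qquad\square$$

So a good $q$ removes $q$ rows at the price of $t$ probes per row. We do not know which $q$ is good, and we cannot afford to update all probes after each removal. The following recursion deals with both difficulties.

**Algorithm II($q$).** The input is a set $C$ with $m_q:=(t+1)q(1+\log_2q)$ probes for it, where $q$ is a power of two.

STEP 1: If $q>1$, give $m_{q/2}$ of the probes to algorithm II($q/2$), and do not use these again. Convert the others, by theorem 4, into probes for the resulting set $C$.

STEP 2: If $q>1$ and that call removed exactly $q/2$ rows, carry out STEP 1 a second time.

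STEP 3: Apply theorem 5 with $tq$ of the remaining probes. If at least $q$ rows are flagged, remove as many of them as are needed to bring the total removed in STEPS 1–3 to $q$. Otherwise remove nothing more.

By induction, a call removes at most $q$ rows. Its conversions therefore lose at most $q$ probes. Since $m_1\ge t$ and $m_q=2m_{q/2}+q+tq$, there are always enough probes.

**Theorem 6.** Let $C$ be valid and let the $m_q$ probes be independent, where $q\le 2^J$. With probability at least $1-(2q-1)\zeta$, the final set of algorithm II($q$) is valid and one of the following holds:

i) exactly $q$ rows have been removed;

ii) no power of two up to $q$ is good for the final set.

*Proof.* We use induction on $q$. The result of a recursive call depends only on the probes given to it and on its own random draws. Given the set with which the call starts, this result is therefore independent of the probes kept back. Condition on the result. By theorem 4, the converted probes are independent probes for the new set.

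Thus the induction hypothesis applies to each recursive call, and theorem 5 applies to STEP 3. The probability that one of their conclusions fails is at most $2(q-1)\zeta+\zeta$. Suppose none fails. Then the final set is valid.

Assume that fewer than $q$ rows have been removed. Then STEP 3 flagged fewer than $q$ rows and removed none. So $q$ is not good for the final set. If $q>1$, the last recursive call that was made removed fewer than $q/2$ rows, and it ended with the same final set. By the induction hypothesis, no power of two up to $q/2$ is good for this set. □

*Proof of theorem 1 iii).* Put $q_0:=2^J$, so that $A<q_0\le2A$. Let $C$ consist of all rows. The matrix $B$ has rank $N$. If $G$ is an $A\times m_{q_0}$ matrix of independent standard normal numbers, the columns of
$$G-B(B^TB)^{-1}B^TG$$
are independent probes for $C$. Run algorithm II($q_0$) with them.

It is impossible to remove $q_0$ rows. So by theorem 6 and (7), with probability at least 1/2 the final set is valid and all its gaps are zero.

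Choose one remaining row of each state and solve the $N$ equations $B_av=r_a$. In the event just described, the solution is $v_\beta$. Check whether $Uv=v$. If so, $v=v_\beta$, and by (1) any pure policies attaining the maxima and minima in $Uv$ are optimal. If the check fails, or some state has no row left, start again. The expected number of runs is at most 2.

It remains to count the work of a run. We have $m_q=\tilde O(H^2q)$ and $2\omega\le5$. The initial probes and the final check cost $\tilde O(H^5A^\omega)$. By theorems 4 and 5, a call with parameter $q$ costs, apart from its recursive calls,
$$\tilde O\big(H^{2\omega}Aq^{\omega-1}+AH^5q\big)=\tilde O(H^5Aq^{\omega-1}).$$
There are at most $2A/q$ such calls, which together cost
$$\tilde O(H^5A^2q^{\omega-2})\le\tilde O(H^5A^\omega).$$
Summation over the $J+1$ values of $q$ completes the proof. □

## 5. Some final remarks

Theorem 1 iii) extends to a class of games in which optimal play may require randomization. Suppose the action sets have bounded size, and in each state the transition probabilities depend on the action of only one player. These are the switching control games, for which Vrieze, Tijs, Raghavan and Filar [16] gave a finite algorithm.

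If $P_2$ controls the transitions in $x$, then $(Uv)(x)$ is the minimum of $z+\beta\sum_\ell g_\ell\,p_{(x,\cdot,\ell)}v$ over the polyhedron
$$\Big\{(g,z):\ g\text{ a distribution on }L_x,\quad z\ge\sum_\ell g_\ell\, r_{(x,k,\ell)}\ \text{ for all }k\in K_x\Big\}.$$
This polyhedron does not depend on $v$, and the minimum is attained at one of its boundedly many vertices. Take these vertices as the actions in $x$, and treat the states controlled by $P_1$ likewise. The result is a game with perfect information, $O(N)$ rows and the same operator $U$. So $v_\beta$ is found exactly in an expected $\tilde O(H^5N^\omega)$ operations. Optimal mixed policies then follow from the original matrix games at $v_\beta$.

Theorem 1 i) is a gain when $M$ is small compared with $N$ and the required accuracy is high. It gives no gain when $M$ is of the order of $N$. All our bounds are polynomial in $H$. For decision processes with β very close to 1, the bounds of [6] that are logarithmic in $H$ remain better.

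Both algorithms rely on exact cancellation to pass from one order of magnitude of the gaps to the next. We have counted operations only, and make no claim about the length of the numbers or about rounding errors.
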